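# Fractional DIANA for Distributed Variational Inequalities: Eliminating the Need for Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed methods for distributed variational inequalities are applied to GANs and other non-monotone problems, but their guarantees rely on monotonicity or conditions close to it. Monotonicity bounds the angle between $F(x)-F(y)$ and $x-y$ by $90^\circ$. We show that dimension-free polynomial complexity is possible for **every angle below $180^\circ$**.

Suppose that the cosine of this angle is at least $-\tau>-1$ and that $F$ has condition number $\kappa$. We give a single-loop method that converges linearly with $\widetilde{\mathcal O}(\kappa^{\pi/(2\arccos\sqrt\tau)})$ operator evaluations. It supports unbiased and contractive compression and sends only compressed vectors to the server. Every randomized method needs $\Omega(\kappa^{\pi/(2\arccos\tau)})$ evaluations. The exponent is therefore optimal within a factor $\sqrt2$, and for affine operators we attain it exactly.

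We also classify all classes of bi-Lipschitz operators defined by quadratic two-point inequalities. For each class, either our method, applied to $F$ or $-F$, converges at a dimension-free rate, or no method does.

## 1 Introduction

A variational inequality (VI) is the problem

$$\text{find } z^*\in Z \text{ such that } \langle F(z^*),z-z^*\rangle\ge0 \text{ for all } z\in Z,\qquad F=\frac1M\sum_{i=1}^MF_i. \tag{1}$$

The operator $F_i:\mathbb R^d\to\mathbb R^d$ is held by worker $i$. Except in Example 1.3 we take $Z=\mathbb R^d$, so that (1) reads $F(z^*)=0$.

Our starting point is Extragradient DIANA (Anonymous, n.d.), which solves (1) without transmitting full operator values. Its analysis requires strong monotonicity, while its applications are non-monotone. We ask how much monotonicity a dimension-free guarantee actually needs.

For two points $z_1,z_2$, write $\Delta z=z_1-z_2$ and $\Delta F=F(z_1)-F(z_2)$. We study the condition

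$$\langle\Delta F,\Delta z\rangle\ge-\tau\|\Delta F\|\|\Delta z\|\quad\text{for all } z_1,z_2,\qquad 0\le\tau<1. \tag{2}$$

Monotonicity is the case $\tau=0$. The quantity $\inf_{t>0}\|u/t+v\|$ equals $\|v\|\sin\angle(u,v)$ when the angle is obtuse, and $\|v\|$ otherwise. Hence (2) is equivalent to

$$\|\Delta F+t\Delta z\|\ge t\sqrt{1-\tau^2}\,\|\Delta z\|\quad\text{for all } t>0. \tag{3}$$

**Example 1.1 (Non-monotonicity at many scales).** An $L$-Lipschitz operator with $\langle\Delta F,\Delta z\rangle\ge-\varrho\|\Delta F\|^2$ is called cohypomonotone. Existing complexity bounds require $\varrho L<1$, which implies (2) with $\tau=\varrho L$. The converse fails. Consider

$$\min_x\max_y\ \sum_j\ell_j\Big(\sqrt{1-\tau^2}\,x_jy_j-\frac\tau2x_j^2+\frac\tau2y_j^2\Big),\qquad \min_j\ell_j=\mu>0,\quad\max_j\ell_j=L.$$

This problem is concave in $x$ and convex in $y$. Its operator satisfies (2), whereas $\varrho L=\tau L/\mu$ can be arbitrarily large.

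**Example 1.2 (Monotonicity in an unknown, varying metric).** Let $F$ be $C^1$. Suppose that each Jacobian $\nabla F(z)$ is monotone in some inner product whose norm satisfies $\|\cdot\|\le\|\cdot\|_z\le C\|\cdot\|$. The inner product may depend arbitrarily on $z$. Then $\|(\nabla F(z)+tI)^{-1}\|\le C/t$.

Hadamard's theorem says that a $C^1$ self-map of $\mathbb R^d$ with uniformly bounded inverse Jacobians is a diffeomorphism. Thus $(F+tI)^{-1}$ is $C/t$-Lipschitz, and (3) holds with $\tau=\sqrt{1-C^{-2}}$. The same argument shows that it always suffices to check (2) on the Jacobians of a $C^1$ operator.

**Example 1.3 (Constrained games).** Let $Z$ be a product of closed convex sets, one for each player $j$. A classical condition for uniqueness of the equilibrium is the uniform P-property, $\max_j\langle(\Delta F)_j,(\Delta z)_j\rangle\ge\mu\|\Delta z\|^2$ (Facchinei & Pang, 2003). If $F$ is also Lipschitz, then (1) reduces to an equation satisfying (2); see Appendix E.

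We use the two standard classes of compressors, with fresh randomness in every round.

**Definition 1.4.** A compressor $Q$ is *unbiased* with parameter $\omega\ge1$ if $\mathbb EQ(z)=z$ and $\mathbb E\|Q(z)\|^2\le\omega\|z\|^2$. Different workers use independent copies.

**Definition 1.5.** A compressor $Q$ is *contractive* with parameter $\alpha\in(0,1]$ if $\mathbb E\|Q(z)-z\|^2\le(1-\alpha)\|z\|^2$. Independence between workers is not required.

### 1.1 Brief literature review

**Compression.** We use the shifts of DIANA (Mishchenko et al., 2024) and EF21 (Richtárik et al., 2021). MASHA (Beznosikov et al., 2022) treats monotone and Minty VIs and occasionally transmits full vectors. Extragradient DIANA removes those transmissions. Its authors regard EF21 as unpromising for an optimal VI rate, and use a second memory vector and a second message instead. Repeated compression and erasure-based lower bounds appear in Huang et al. (2022).

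**Non-monotone problems.** Without structure, exponentially many queries are needed (Hirsch et al., 1989; Bernasconi et al., 2026). Work on cohypomonotone and weak Minty problems has gradually enlarged the admissible range to $\varrho L<1$ (Diakonikolas et al., 2021; Lee & Kim, 2021; Pethick et al., 2022; Alacaoglu et al., 2024).

Condition (2) is not new. Quan et al. (2024) study such *angle-bounded* operators through the scaled relative graphs of Ryu et al. (2022). They show that a standard transistor model belongs to this class and apply resolvent-based splitting. We know of no earlier dimension-free bound for the whole class that uses only evaluations of $F$.

**Techniques.** For linear problems, the connection between spectra, conformal maps and convergence rates is classical (Driscoll et al., 1998). See Azizian et al. (2020) for games and Vasin & Gasnikov (2026) for inexact gradients. Spectral arguments alone do not give global convergence for nonlinear operators.

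Our update uses the fractional difference weights of Lubich (1986), motivated by the linear stability criterion of Matignon (1996). The analysis adapts the multipliers of Zames & Falb (1968) and the homotopy argument of Megretski & Rantzer (1997). Lessard et al. (2016) brought these tools to optimization.

Our reduction of general algorithms to polynomials follows the ideas of Nemirovski (1992) and Chewi et al. (2023). Dereziński et al. (2026) prove related lower bounds for linear systems, including hardness without access to the transpose.

**Table 1.** Communication rounds, up to logarithms and constants depending on $\tau$. Here $\kappa=L/\mu$ and $\hat\kappa=\hat L/\mu$. The exponents are defined in (4), and both equal $1$ when $\tau=0$.

| Method | Operators | Compressor | Rounds |
|---|---|---|---|
| EG DIANA | strongly monotone | unbiased | $\omega\kappa+\omega^{3/2}\hat\kappa/\sqrt M$ |
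| Algorithm 1 | any $\tau<1$ | unbiased | $\omega+(\kappa+\omega^{3/2}\hat\kappa/\sqrt M)^{p_+}$ |
| EG DIANA EF | strongly monotone | contractive | $\hat\kappa/\alpha^2$ |
| Algorithm 1 | any $\tau<1$ | contractive | $(\hat\kappa/\alpha)^{p_+}$ |
| Algorithm 1, repeated compression | any $\tau<1$ | contractive | $\kappa^{p_+}/\alpha$ |
| Lower bound | any $\tau<1$ | contractive | $\kappa^{p_-}/\alpha$ |

### 1.2 Our contributions

- **Convergence for every angle below $180^\circ$.** Fractional DIANA converges globally with polynomial, dimension-free complexity. It needs no Jacobians, resolvents or higher-order smoothness (Theorem 2.4).
- **Lower bound.** The exponent must grow as the angle approaches $180^\circ$, and ours is within a factor $\sqrt2$ of the best possible (Theorem 2.7).
- **Classification.** Up to a change of sign, (2) is necessary and sufficient for dimension-free solvability of a bi-Lipschitz two-point class. If the class contains a positive multiple of the identity, one explicit integral determines its complexity up to a fixed power (Theorem 2.9).

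## 2 Algorithms and Analysis

**Assumption 2.1.** Each $F_i$ is $L_i$-Lipschitz and $F$ is $L$-Lipschitz. We put $\hat L^2=\frac1M\sum_iL_i^2$ and may take $L\le\hat L$.

**Assumption 2.2.** The operator $F$ satisfies (2) and has a zero $z^*$.

**Assumption 2.3.** There is $\mu>0$ such that $\|\Delta F\|\ge\mu\|\Delta z\|$ for all $z_1,z_2$.

Assumption 2.3 is needed only for linear convergence. Strong monotonicity implies Assumptions 2.2 and 2.3 with $\tau=0$. The local operators are only required to be Lipschitz.

Define

$$p_-=\frac{\pi}{2\arccos\tau},\qquad p_+=\frac{\pi}{2\arccos\sqrt\tau}. \tag{4}$$

Then $1\le p_-\le p_+\le\sqrt2\,p_-$. The last inequality follows from $\cos^2\phi\ge\cos(\sqrt2\phi)$ on $[0,\pi/2]$, which is midpoint convexity of $\cos\sqrt x$ between $0$ and $4\phi^2$. For an angle of $120^\circ$, for example, $p_-=3/2$ and $p_+=2$.

### 2.1 Fractional DIANA for unbiased and contractive compressors

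The flow $\dot z=-Az$ is stable when the eigenvalues of $A$ satisfy $|\arg\lambda|<\pi/2$. A time derivative of order $\beta<1$ widens this sector to $|\arg\lambda|<\pi-\pi\beta/2$. We show that a comparable gain holds globally for nonlinear operators and survives discretization and compression.

For $r\in(0,1)$, define positive weights by

$$(1-w)^r=1-\sum_{n\ge1}c_n(r)w^n,\qquad c_n(r)=\frac{r\,\Gamma(n-r)}{\Gamma(1-r)\,n!},\qquad\sum_{n\ge1}c_n(r)=1.$$

**Algorithm 1: Fractional DIANA**

**Input:** $z^0$; parameters $\beta,q\in(0,1)$ and $\gamma,\theta>0$.

Set $m=(1-q)^\beta$, $h^0=h_i^0=0$, and $z^k=z^0$ for $k<0$. For $k=0,\dots,K-1$:

1. The server sends $z^k$ to the workers.
2. Worker $i$ sends $\hat\Delta_i^k=Q(F_i(z^k)-h_i^k)$ and sets $h_i^{k+1}=h_i^k+\theta\hat\Delta_i^k$.
3. The server sets $g^k=h^k+\frac1M\sum_i\hat\Delta_i^k$ and $h^{k+1}=h^k+\frac\theta M\sum_i\hat\Delta_i^k$.
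4. With $w^k=z^k$ (Option I) or $w^k=z^0$ (Option II), the server sets

$$z^{k+1}=\sum_{n\ge1}c_n(\beta)q^nz^{k+1-n}+m\,w^k-\gamma g^k.$$

The weights in Step 4 sum to one, so the method steps from a heavy-tailed average of its past iterates. All terms with $n>k$ are multiples of $z^0$.

The compressor enters through the parameters

$$(\theta,\chi,\sigma^2)=\begin{cases}\big(1/\omega,\ 1/\omega,\ (\omega-1)/M\big)&\text{under Definition 1.4},\\ \big(1,\ \alpha,\ 1-\alpha\big)&\text{under Definition 1.5}.\end{cases}$$

Put

$$\mathcal L=L+\frac{3\sigma\hat L}{\chi},\qquad G^2=\frac{1+\sigma^2}M\sum_i\|F_i(z^0)\|^2,\qquad R=\|z^0-z^*\|.$$

**Theorem 2.4.** *Suppose Assumptions 2.1 and 2.2 hold. Fix $p>p_+$ and set*

$$\beta=\frac1p,\qquad\phi=\frac{\pi}{2p},\qquad\eta=\cos\phi-\frac{\tau}{\cos\phi}>0,\qquad\gamma=\frac{\eta}{18\mathcal L}.$$

*Let $1-q\le\chi/9$.*

*(a) If Assumption 2.3 holds and $1-q\le(\eta\gamma\mu/9)^p$, then Option I satisfies*

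$$\mu^2\,\mathbb E\|z^K-z^*\|^2\le\mathbb E\|F(z^K)\|^2\le\frac{64G^2}{\eta^2(1-q)^2}\,q^K.$$

*(b) For Option II, let $\hat z=z^{K-\xi}$, where $\xi$ is independent of the run and $\mathbb P(\xi=j)=(1-q)q^j$ for $j\ge0$. Then*

$$\big(\mathbb E\|F(\hat z)\|^2\big)^{1/2}\le\frac{4(1-q)^{1/p}R}{\eta\gamma}+\frac{6G}{\eta}\sqrt{\frac{q^K}{1-q}}.$$

**Corollary 2.5.** *Fix $\tau<1$. Under Assumptions 2.1–2.3, Algorithm 1 reaches $\mathbb E\|z^K-z^*\|^2\le\varepsilon^2$ in*

$$\widetilde{\mathcal O}\big(\chi^{-1}+(\mathcal L/\mu)^{p_+}\big)$$

*rounds, with a single factor $\log(1/\varepsilon)$. Without Assumption 2.3, it reaches $\mathbb E\|F(\hat z)\|^2\le\varepsilon^2$ in*

$$\widetilde{\mathcal O}\big(\chi^{-1}+(\mathcal LR/\varepsilon)^{p_+}\big)$$

*rounds. With repeated contractive compression, the respective bounds are $\widetilde{\mathcal O}(\alpha^{-1}(L/\mu)^{p_+})$ and $\widetilde{\mathcal O}(\alpha^{-1}(1+LR/\varepsilon)^{p_+})$.*

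**Remark 2.6.** For affine $F$, Theorem 2.4 holds for every $p>p_-$ with $\eta=\cos\phi-\tau$. Thus $p_-$ replaces $p_+$ in Corollary 2.5.

For strongly monotone $F$, the EF21 shift alone gives $\widetilde{\mathcal O}(\hat L/(\alpha\mu))$ rounds. Up to logarithms, this improves on Extragradient DIANA with error feedback by a factor $1/\alpha$.

### 2.2 Lower bound

Consider protocols in which the server sends one point per round and workers access their operators only at these points. Workers may keep arbitrary memory and pass any vector through $Q$. The server may be randomized and computationally unlimited. Algorithm 1 and both versions of Extragradient DIANA have this form.

**Theorem 2.7.** *Suppose $L\sqrt{1-\tau^2}>2\mu$, and put*

$$\Lambda=\Big(\frac{L\sqrt{1-\tau^2}}{2\mu}\Big)^{p_-}.$$

*For each $\alpha\in(0,1]$ there is a contractive compressor with the following property. Every $K$-round protocol has an affine instance satisfying Assumptions 2.1–2.3, with $\hat L=L$ and dimension polynomial in $K$, on which its output obeys*

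$$\|\hat z-z^*\|\ge\frac R{\sqrt2}\Big(\frac{\Lambda-1}{\Lambda+1}\Big)^{10\alpha K}$$

*with probability at least $0.8$.*

Consequently, accuracy $\varepsilon R$ requires $K\ge\frac{\Lambda-1}{20\alpha}\ln\frac1{\sqrt2\varepsilon}$. Taking $\alpha=1$ gives a lower bound on exact evaluations.

### 2.3 Classification of two-point assumptions

**Definition 2.8.** A *two-point class* $\mathcal C$ consists of all operators, in all dimensions, that satisfy a given, possibly infinite, family of inequalities

$$a\|\Delta z\|^2+b\langle\Delta F,\Delta z\rangle+c\|\Delta F\|^2\ge0\quad\text{for all } z_1,z_2.$$

Its *region* $\Omega$ is the set of $\lambda\in\mathbb C$ such that $a+b\operatorname{Re}\lambda+c|\lambda|^2\ge0$ for every inequality in the family.

This covers any combination of Lipschitz continuity, strong monotonicity, cocoercivity, hypomonotonicity, cohypomonotonicity, Assumption 2.3 and (3).

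**Theorem 2.9.** *Let $\Omega$ be nonempty and bounded, with $0\notin\Omega$.*

*(a) Suppose $\Omega$ contains both a positive and a negative number. Then for every $T$, every randomized algorithm using $T$ evaluations has an instance in $\mathcal C$ on which $\|\hat z-z^*\|\ge R/\sqrt2$ with probability at least $0.9$.*

*(b) Otherwise, after replacing $F$ by $-F$ if necessary, $\Omega$ contains no negative number. All operators in $\mathcal C$ then satisfy Assumptions 2.2 and 2.3 with common constants. Hence Algorithm 1 converges linearly at a dimension-free rate.*

*(c) In case (b), define*

$$L=\max_{\lambda\in\Omega}|\lambda|,\qquad r(t)=\operatorname{dist}(-t,\Omega),\qquad\mathcal I=\int_0^{4L}\frac{dt}{r(t)}.$$

*A deterministic algorithm reduces $\|F(z)\|$ by a factor of four using at most $2e^{5\mathcal I}$ evaluations.*

*Conversely, suppose $\Omega$ contains a positive number and $\mathcal I>8$. Then every randomized algorithm using $T$ evaluations has an affine instance in $\mathcal C$ on which, with probability at least $0.9$,*

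$$\|\hat z-z^*\|\ge\frac R{\sqrt2}\Big(\frac{\Lambda-1}{\Lambda+1}\Big)^T,\qquad\Lambda=e^{\mathcal I/2-4}.$$

In the last case the asymptotic cost per digit of accuracy is $e^{\Theta(\mathcal I)}$. In particular, the nonlinear members of such a class are at most polynomially harder than its affine members.

**Corollary 2.10.** *The constrained games of Example 1.3 can be solved to relative accuracy $\varepsilon\le1/2$ with $e^{\mathcal O(\sqrt{L/\mu})}\log(1/\varepsilon)$ evaluations and projections. The bound is independent of the dimension and of the number of players.*

## 3 Discussion

The threshold $\tau<1$ is exact, and so is the exponent for affine operators. For nonlinear operators we have not determined where the optimal exponent lies in $[p_-,p_+]$. We make no optimality claim for the dependence on $\omega$.

The lower bounds concern general operators and need not hold for saddle-point problems. Conditions imposed only relative to $z^*$, such as the weak Minty condition, lie outside Definition 2.8. Finally, Algorithm 1 stores past iterates at the server, and we have not tested it experimentally.

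## References

A. Alacaoglu, D. Kim, S. Wright. Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity. *ICML*, 2024.

Anonymous. DIANA with compression for distributed variational inequalities: Eliminating the need to transmit full gradients. Manuscript under review, n.d.

W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.

M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

A. Beznosikov, P. Richtárik, M. Diskin, M. Ryabinin, A. Gasnikov. Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. *NeurIPS*, 2022.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

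M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

J. Diakonikolas, C. Daskalakis, M. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. *AISTATS*, 2021.

T. Driscoll, K.-C. Toh, L. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Review*, 1998.

F. Facchinei, J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.

X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.

S. Lee, D. Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. *NeurIPS*, 2021.

L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 2016.

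C. Lubich. Discretized fractional calculus. *SIAM Journal on Mathematical Analysis*, 1986.

D. Matignon. Stability results for fractional differential equations with applications to control processing. *Computational Engineering in Systems Applications*, 1996.

A. Megretski, A. Rantzer. System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, 1997.

K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. *Optimization Methods and Software*, 2024.

A. Nemirovski. Information-based complexity of linear operator equations. *Journal of Complexity*, 1992.

T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, V. Cevher. Escaping limit cycles: Global convergence for constrained nonconvex-nonconcave minimax problems. *ICLR*, 2022.

J. Quan, B. Evens, R. Sepulchre, P. Patrinos. Scaled relative graphs for nonmonotone operators with applications in circuit theory. Preprint, 2024.

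P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

E. Ryu, R. Hannah, W. Yin. Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry. *Mathematical Programming*, 2022.

A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 1968.

## A Notation and General Inequalities

Put

$$\rho=\sqrt q,\qquad a=\frac{1-\beta}2,\qquad b=\frac{1+\beta}2.$$

Then $a+b=1$, $a+\beta=b$ and $q\ge8/9$.

For a sequence $x=(x_k)_{k\in\mathbb Z}$ in $\mathbb R^d$, let $\|x\|$ be its $\ell_2$ norm and let $\|x\|_K^2=\sum_{k\le K}\|x_k\|^2$. Call $x$ *admissible* if $\|x\|_K<\infty$ for every $K$.

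Let $(Sx)_k=x_{k-1}$ and $D=I-\rho S$. Define real powers of $D$ by the binomial series, and put $|D|=(D^*D)^{1/2}$.

An absolutely convergent power series $T(S)$ is *causal*: its output up to time $K$ depends only on its input up to time $K$. Parseval's identity therefore gives

$$\|T(S)x\|_K\le\max_{|w|=1}|T(w)|\,\|x\|_K.$$

For $|w|=1$ we have $1-\rho\le|1-\rho w|\le2$ and $|1-w/\rho|=|1-\rho w|/\rho$. Hence, for $r\ge0$,

$$\|D^ax\|_K\le\sqrt2\|x\|_K,\qquad\|x\|_K\le(1-\rho)^{-r}\|D^rx\|_K,\qquad\|(I-S/\rho)x\|_K\le\tfrac32\|D^bx\|_K. \tag{5}$$

Also $|\arg(1-\rho w)|<\pi/2$. For $x,u\in\ell_2$, Parseval's identity and Cauchy–Schwarz give

$$\langle D^\beta x,|D|x\rangle\ge\cos\phi\,\|D^bx\|^2,\qquad\langle u,|D|x\rangle\le\|D^au\|\|D^bx\|. \tag{6}$$

With any sequence $x$ we associate points $z^k$ and a sequence $f=f(x)$:

$$z^k=z^*+\rho^kx_k,\qquad f_k=\gamma\rho^{-k}F(z^k).$$

The map $x_k\mapsto f_k$ vanishes at zero and has Lipschitz constant $\gamma L<1$.

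## B Proof of Theorem 2.4

The first lemma combines (2) over all pairs of times into one inequality between fractional norms.

**Lemma B.1.** *For $x\in\ell_2$ and $\tau'=\tau/\cos\phi$,*

$$\langle f,|D|x\rangle\ge-\tau'\|D^af\|\|D^bx\|.$$

*For affine $F$ this holds with $\tau'=\tau$. Under Assumption 2.3, also $\|D^af\|\ge\gamma\mu\|D^ax\|$.*

*Proof.* Write

$$|D|^2=(1+q)(I-P),\qquad P=\frac{\rho}{1+q}(S+S^{-1}),\qquad\|P\|<1.$$

Expand $P^j=\sum_n\pi_{j,n}S^n$, where $\pi_{j,n}=\pi_{j,-n}\ge0$. Substituting $\rho$ for $S$ gives $\sum_n\pi_{j,n}\rho^n=1$. Consequently,

$$I-P^j=\sum_{n\ge1}\pi_{j,n}(\rho^n+\rho^{-n}-S^n-S^{-n})=\sum_{n\ge1}\pi_{j,n}\nabla_n^*\nabla_n,$$

where $\nabla_n=\rho^{n/2}I-\rho^{-n/2}S^n$. These operators produce exact two-point differences:

$$(\nabla_nx)_k=\rho^{n/2-k}(z^k-z^{k-n}),\qquad(\nabla_nf)_k=\gamma\rho^{n/2-k}\big(F(z^k)-F(z^{k-n})\big).$$

Let $B_j(u,v)=\langle u,(I-P^j)v\rangle$. By (2) and Cauchy–Schwarz,

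$$B_j(f,x)\ge-\tau\sqrt{B_j(f,f)B_j(x,x)}. \tag{7}$$

For $r\in(0,1)$, the binomial series gives

$$\langle u,|D|^{2r}v\rangle=(1+q)^r\sum_{j\ge1}c_j(r)B_j(u,v). \tag{8}$$

Log-convexity of $\Gamma$ and the reflection formula yield

$$\frac{c_j(1/2)^2}{c_j(a)c_j(b)}=\frac{\Gamma(j-\frac12)^2}{\Gamma(j-a)\Gamma(j-b)}\cdot\frac{\Gamma(a)\Gamma(1-a)}{4\pi ab}\le\frac1{(1-\beta^2)\cos\phi}\le\frac1{\cos^2\phi}.$$

The last step uses $1-\cos\phi=2\sin^2(\pi\beta/4)\ge\beta^2$. Combining this with (7) and (8),

$$\langle f,|D|x\rangle\ge-\frac{\tau\sqrt{1+q}}{\cos\phi}\sum_j\sqrt{c_j(a)B_j(f,f)}\sqrt{c_j(b)B_j(x,x)}\ge-\frac\tau{\cos\phi}\|D^af\|\|D^bx\|.$$

Assumption 2.3 gives $B_j(f,f)\ge\gamma^2\mu^2B_j(x,x)$. The last claim of the lemma then follows from (8) with $r=a$.

Finally, let $F(z)=A(z-z^*)$. Applying (2) to real and imaginary parts gives $\operatorname{Re}\langle Av,v\rangle\ge-\tau\|Av\|\|v\|$ for $v\in\mathbb C^d$. Apply this to the Fourier transform of $x$, multiply by $|1-\rho w|$, and integrate. Cauchy–Schwarz gives the inequality with $\tau'=\tau$. ∎

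From now on $\eta=\cos\phi-\tau'\in(0,1)$, so the proof also covers Remark 2.6. The next lemma removes the requirement $x\in\ell_2$, which is not known in advance for the algorithm.

**Lemma B.2.** *Let $x$ be admissible and let $u=D^\beta x+f(x)$. For every $K$,*

$$\max\{\|D^bx\|_K,\|D^af\|_K\}\le\frac2\eta\|D^au\|_K.$$

*Under Assumption 2.3, $\gamma\mu\|D^ax\|_K$ obeys the same bound.*

*Proof.* For $t\in[0,1]$, put $u_t=D^\beta x+tf(x)$.

*Step 1: square-summable sequences.* Let $x\in\ell_2$ be nonzero, and write

$$X=\|D^bx\|,\qquad Y=t\|D^af\|,\qquad U=\|D^au_t\|.$$

Then $Y\le X+U$. Taking the inner product of $u_t$ with $|D|x$ and using (6) and Lemma B.1 gives

$$UX\ge\cos\phi\,X^2-\tau'XY.$$

Thus $\eta X\le(1+\tau')U$ and $\eta Y\le(1+\cos\phi)U$. In particular,

$$X,Y\le2U/\eta. \tag{9}$$

This is also true for $x=0$.

*Step 2: continuation in $t$.* Let $\mathsf P(t)$ be the statement that $\|D^bx\|_K\le\frac2\eta\|D^au_t\|_K$ for all admissible $x$ and all $K$. Clearly $\mathsf P(0)$ holds.

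By (5), $\|D^af\|_K\le C_0\|D^bx\|_K$, where $C_0=\sqrt2\gamma L(1-\rho)^{-b}$. Suppose that $\mathsf P(t)$ holds, and let $t'\in[0,1]$ satisfy $|t'-t|\le\eta/(4C_0)$. The triangle inequality gives

$$\|D^bx\|_K\le\frac4\eta\|D^au_{t'}\|_K\quad\text{for all admissible } x \text{ and all } K. \tag{10}$$

Fix $x$ and $K$. Redefine $x_{K+1},x_{K+2},\dots$ successively so that $(D^au_{t'})_k=0$ for $k>K$. At each step we solve $x_k+t'f_k=v_k$, where $v_k$ depends only on earlier entries. This equation has a unique solution because $t'\gamma L<1$.

For the modified sequence, $\|D^au_{t'}\|$ equals the original $\|D^au_{t'}\|_K$. Applying (10) at every horizon, together with (5), shows that the modified sequence lies in $\ell_2$. Hence (9) applies to it. By causality, the modification changes nothing up to time $K$. This proves $\mathsf P(t')$.

Finitely many such steps reach $t'=1$. In the last step, the bound on $Y$ in (9) and the last claim of Lemma B.1, applied to the modified sequence, give the other two assertions. ∎

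The third lemma is the usual shift recursion for DIANA and EF21.

**Lemma B.3.** *Let $V^2=\sum_{k=1}^Kq^{-k}\mathbb E\|z^k-z^{k-1}\|^2$, and put $g^k=0$ for $k<0$. Then Algorithm 1 satisfies*

$$\sum_{k\le K}q^{-k}\,\mathbb E\|g^{k-1}-F(z^{k-1})\|^2\le\frac{9\sigma^2\hat L^2}{\chi^2}V^2+\frac{G^2}{1-q}.$$

*Proof.* Put $H^k=\frac1M\sum_i\mathbb E\|F_i(z^k)-h_i^k\|^2$. Independence in the unbiased case, and Jensen's inequality in the contractive case, give

$$\mathbb E\|g^k-F(z^k)\|^2\le\sigma^2H^k.$$

In both cases $\mathbb E\|\theta Q(v)-v\|^2\le(1-\chi)\|v\|^2$. Using $\|v+v'\|^2\le(1-\chi/2)^{-1}\|v\|^2+(2/\chi)\|v'\|^2$, we obtain

$$H^{k+1}\le\Big(1-\frac\chi2\Big)H^k+\frac{2\hat L^2}\chi\mathbb E\|z^{k+1}-z^k\|^2.$$

Since $(1-\chi/2)/q\le1-\chi/4$, summation gives

$$\sum_{k=0}^{K-1}q^{-k}H^k\le\frac4\chi H^0+\frac{8\hat L^2}{\chi^2}V^2.$$

Multiplying by $\sigma^2/q\le9\sigma^2/8$ bounds the terms with $k\ge1$ in the lemma. The terms with $k\le0$ sum to $\|F(z^0)\|^2/(1-q)\le H^0/(1-q)$. The claim follows from $9/\chi\le1/(1-q)$. ∎

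*Proof of Theorem 2.4.* Put $w^k=z^0$ for $k<0$. For $k\le K$, define

$$x_k=\rho^{-k}(z^k-z^*),\qquad y_k=\rho^{-k}(w^{k-1}-z^*),\qquad e_k=\gamma\rho^{-k}\big(F(z^k)-g^{k-1}\big).$$

Since $\sum_nc_n(\beta)q^n=1-m$, Step 4 of the algorithm says that

$$u:=D^\beta x+f=my+e$$

at times $1,\dots,K$. The identity also holds at times $k\le0$, where $z^k=z^0$.

Write $\|v\|_*=(\mathbb E\|v\|_K^2)^{1/2}$ and $U=\|D^au\|_*$. The iterates have finite second moments, so $U<\infty$. Lemma B.2 holds for every realization, and hence for the norm $\|\cdot\|_*$. Together with (5), it gives

$$V=\|(I-S/\rho)x\|_*\le\frac3\eta U,\qquad\|f\|_*\le\frac{2}{\eta}(1-\rho)^{-a}U. \tag{11}$$

Lipschitz continuity and Lemma B.3 give $\|e\|_*\le\gamma\mathcal LV+\gamma G/\sqrt{1-q}$. Also $U\le m\|D^ay\|_*+\sqrt2\|e\|_*$. Since $3\sqrt2\gamma\mathcal L/\eta\le1/4$, we conclude that

$$\frac34U\le m\|D^ay\|_*+\gamma G\sqrt{\frac2{1-q}}. \tag{12}$$

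We will also use $(1-\rho)^{-2a}\le2/(1-q)$.

*(a)* Here $y=\rho^{-1}Sx$ and $m\le\eta\gamma\mu/9$. By Lemma B.2,

$$m\|D^ay\|_*\le\frac{2}{9\rho}U\le\frac U4.$$

Thus (12) gives $U^2\le8\gamma^2G^2/(1-q)$. By (11),

$$\gamma^2q^{-K}\mathbb E\|F(z^K)\|^2\le\|f\|_*^2\le\frac{64\gamma^2G^2}{\eta^2(1-q)^2}.$$

Assumption 2.3 gives the bound on the distance.

*(b)* Here $Sy=\rho y$, so $D^ay=(1-q)^ay$. Moreover,

$$\|y\|_*^2=\frac{R^2q^{-K}}{1-q},\qquad\mathbb E\|F(\hat z)\|^2=\frac{(1-q)q^K}{\gamma^2}\|f\|_*^2.$$

Substituting (12) into (11) gives

$$\big(\mathbb E\|F(\hat z)\|^2\big)^{1/2}\le\frac8{3\eta}\Big((1+\rho)^a\frac{mR}\gamma+2G\sqrt{\frac{q^K}{1-q}}\Big).$$

Since $(1+\rho)^a\le\sqrt2$, the claim follows. ∎

*Proof of Corollary 2.5.* For $p_+<p\le p_++1$ we have $\eta\ge\cos\phi-\sqrt\tau\ge c_\tau(p-p_+)$, with a constant $c_\tau>0$.

Let $N=\mathcal L/\mu$ in case (a), and $N=1+\mathcal LR/\varepsilon$ in case (b). Choose

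$$p=p_++\frac1{\ln(eN)},\qquad1-q=\min\Big\{\frac\chi9,\Big(\frac{\eta^2}{162N}\Big)^p\Big\}.$$

Then $(1-q)^{-1}=\mathcal O(\chi^{-1}+N^{p_+}\ln^{2p_+}(eN))$. In case (b), the first term of the bound is at most $\varepsilon/2$. The remaining terms in both cases decay geometrically, which proves the first two claims. The affine case is identical, with $p_-$ in place of $p_+$.

For repeated compression, send $Q(v)$, then the compression of the remaining residual, and continue for $B$ rounds. The sum of these messages is a contractive compressor with parameter $1-(1-\alpha)^B$. For $B=\lceil\alpha^{-1}\ln(2+\hat L^2/L^2)\rceil$, it has $\chi\ge1/2$ and $\mathcal L\le7L$. Multiplying the iteration count by $B$ proves the last claim. ∎

## C Proof of Theorem 2.7

Let $\mathcal P_J$ be the set of real polynomials of degree at most $J$ with $P(0)=1$. For a compact set $\Omega\subset\mathbb C\setminus\{0\}$, put

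$$\varepsilon_J(\Omega)=\inf_{P\in\mathcal P_J}\max_{\lambda\in\Omega}|P(\lambda)|.$$

An *$\Omega$-instance* is an operator $F(z)=B(z-z^*)$ with $\|z^*\|=1$, where $B$ is an orthogonal direct sum of multiplications by numbers in $\Omega$ on planes $\mathbb R^2\cong\mathbb C$. We take $z^0=0$. Summing over the planes shows that an $\Omega$-instance belongs to every two-point class whose region contains $\Omega$.

**Lemma C.1.** *For all $J,T$ there is a distribution on $\Omega$-instances, in dimension polynomial in $J$ and $T$, with the following property. Every randomized algorithm making at most $T$ queries in at most $J$ adaptive batches satisfies*

$$\|\hat z-z^*\|\ge\varepsilon_J(\Omega)/\sqrt2$$

*with probability at least $0.9$.*

*Proof. The instance.* The integral $\int|P|^2d\nu$ is convex in $P$ and linear in $\nu$, and the probability measures on $\Omega$ form a compact convex set. By the minimax theorem, some such measure satisfies

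$$\int|P|^2d\nu\ge\varepsilon_J(\Omega)^2\quad\text{for all } P\in\mathcal P_J. \tag{13}$$

The integral depends only on $(J+1)^2$ real moments. By Carathéodory's theorem, we may take $\nu$ to have $n=(J+1)^2+1$ atoms $\lambda_i$, with weights $\nu_i\ge0$.

Let $s=20n(T+1)$ and identify $\mathbb R^d$ with $(\mathbb C^s)^n$. Let $A$ multiply block $i$ by $\lambda_i$, and put $u=(\sqrt{\nu_i}\,e_1)_{i\le n}$. For a Haar-distributed real orthogonal matrix $O$, define

$$F(z)=OA(O^\top z-u),\qquad\mathcal K_j=\operatorname{span}_{\mathbb R}\{Au,\dots,A^ju\}.$$

*Revealing $O$.* Fix the algorithm's random seed, and treat its output as a query in one additional batch. After $j$ batches have been answered, we will have revealed $O$ on a subspace

$$E=\mathcal K_j+W,\qquad W=\bigoplus_iW_i.$$

Here $W_i$ is the complex span of the $i$-th blocks of independent standard Gaussian vectors, one for each query processed. We maintain that, given everything revealed, $O$ is uniform among the orthogonal maps with the revealed restriction to $E$. Initially $E=\{0\}$, and $E$ is always a proper subspace by the choice of $s$.

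For a query $z$ in the current batch, choose a unit vector $v\perp OE$ with $z\in OE+\mathbb Rv$. Conditionally, $O^\top v$ is uniform on the unit sphere of $E^\perp$. Draw an independent standard Gaussian $g_E$ in $E$ and an independent chi variable $\ell$ with $\dim E^\perp$ degrees of freedom. Then

$$g=g_E+\ell\,O^\top v$$

is a standard Gaussian vector independent of the previous history.

Reveal $g$, add its blocks to the spaces $W_i$, and reveal $O$ on the enlarged $E$. Revealing $g$ fixes $O$ on one more direction, and the enlarged $E$ is then a determined subspace containing that direction. The invariant is therefore preserved, and now $O^\top z\in E$.

After the batch, enlarge $\mathcal K_j$ to $\mathcal K_{j+1}$ and reveal $O$ there. Since $AW\subset W$, each vector $A(O^\top z-u)$ lies in $\mathcal K_{j+1}+W$. The revealed data thus determine all the answers, and hence the next batch.

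*The error.* At the end, $O^\top\hat z\in\mathcal K_J+W$. For some $P\in\mathcal P_J$, therefore,

$$\|\hat z-z^*\|^2\ge\operatorname{dist}(P(A)u,W)^2=\sum_i\nu_i|P(\lambda_i)|^2\operatorname{dist}(e_1,W_i)^2.$$

Pad the Gaussian list to length $T+1$. Each $W_i$ is then a uniformly random complex subspace of dimension $T+1$, so the squared projection of $e_1$ on it has mean $(T+1)/s$. By Markov's inequality and a union bound, all the squared distances are at least $1/2$ with probability at least $1-2n(T+1)/s=0.9$. Now apply (13). ∎

*Proof of Theorem 2.7.* Put $\delta=\arccos\tau$, $\beta_0=2\delta/\pi$ and $v=\mu/\sin\delta<L/2$. Consider

$$\Omega=\{v-te^{\pm i\delta}:0\le t\le L/2\}.$$

Its points satisfy $\mu\le|\lambda|\le L$ and $|\arg\lambda|\le\pi-\delta$. Thus every $\Omega$-instance, with $F_i=F$ for all $i$, satisfies Assumptions 2.1–2.3.

On the unit disk define

$$\lambda(\zeta)=v-\frac L2\cdot\frac{(1+\zeta)^2}{4\zeta}\Big(\frac{1-\zeta}{1+\zeta}\Big)^{\beta_0}.$$

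This function has a simple pole at zero and extends continuously to the circle. For $|\xi|\le\pi$,

$$\lambda(e^{i\xi})=v-\frac L2|\sin(\xi/2)|^{\beta_0}\cos^{2-\beta_0}(\xi/2)\,e^{\mp i\delta}\in\Omega.$$

At $r_0=(\Lambda-1)/(\Lambda+1)$ we have $\lambda(r_0)\le v-\frac L2\Lambda^{-\beta_0}=0$, while $\lambda(1)=v>0$. So $\lambda(r)=0$ for some $r\in[r_0,1)$. The maximum principle applied to $\zeta^JP(\lambda(\zeta))$ gives $\varepsilon_J(\Omega)\ge r_0^J$.

In each round, let $Q$ be the identity with probability $\alpha$ and zero otherwise, using the same coin for all workers. This compressor satisfies Definition 1.5. By Markov's inequality, at most $J=\lfloor10\alpha K\rfloor$ rounds are successful with probability at least $0.9$.

Between successes the server learns nothing about $F$. Conditional on such coins, the protocol can therefore be simulated with at most $K$ queries in $J$ batches. Lemma C.1 gives the claimed error with total probability at least $0.81$. Averaging yields a fixed instance. ∎

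## D Proof of Theorem 2.9

The region $\Omega$ is compact and symmetric under conjugation. For $F\in\mathcal C$ and $\Delta z\ne0$, choose $\lambda$ with

$$|\lambda|=\frac{\|\Delta F\|}{\|\Delta z\|},\qquad\operatorname{Re}\lambda=\frac{\langle\Delta F,\Delta z\rangle}{\|\Delta z\|^2}.$$

Then

$$\lambda\in\Omega,\qquad\|\Delta F+t\Delta z\|=|\lambda+t|\,\|\Delta z\|\quad\text{for all real } t. \tag{14}$$

**Part (a).** Suppose $-t_1,t_2\in\Omega$ with $t_1,t_2>0$. On the circle with diameter $[-t_1,t_2]$,

$$|\lambda|^2=(t_2-t_1)\operatorname{Re}\lambda+t_1t_2.$$

Each defining inequality is therefore affine in $\operatorname{Re}\lambda$ along the circle. It holds at both ends of the diameter, so the whole circle lies in $\Omega$. The circle surrounds zero, and the maximum principle gives $\varepsilon_T(\Omega)\ge1$. Apply Lemma C.1 with $J=T$.

**Part (b).** By compactness, $\min_\Omega|\lambda|>0$ and $\max_\Omega(-\operatorname{Re}\lambda/|\lambda|)<1$. Together with (14), this gives (2) and Assumption 2.3. A bi-Lipschitz self-map of $\mathbb R^d$ has closed image, and its image is open by invariance of domain. It is therefore onto and has a zero.

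**Part (c), upper bound.** We use a quantitative form of the classical method of continuity. The function $r$ is positive and $1$-Lipschitz on $[0,\infty)$. Put

$$t_0=0,\qquad h_j=r(t_j)/6,\qquad t_{j+1}=t_j+h_j,$$

and stop at the first $n$ with $t_n\ge4L$. On $[t_j,t_{j+1}]$ we have $5h_j\le r(t)\le7h_j$. Each of the first $n-1$ intervals contributes at least $1/7$ to $\mathcal I$, so $n\le7\mathcal I+1$.

Let $E_j(z,y)=F(z)+t_jz-y$. By downward induction we construct a procedure $\mathsf S_j(z,y)$ that uses $2^{n-j}$ evaluations and returns $z'$ with

$$\|E_j(z',y)\|\le\tfrac14\|E_j(z,y)\|.$$

For $j=n$, return $z'=z-E_n(z,y)/t_n$. Then $E_n(z',y)=F(z')-F(z)$, and the bound follows from $t_n\ge4L$.

For $j<n$, put $e=\|E_j(z,y)\|$ and compute $z'=\mathsf S_{j+1}(z,y+h_jz)$. The initial residual of this call is $E_j(z,y)$, and its final residual has norm at most $e/4$. By (14),

$$\|z'-z\|\le\frac{5e/4}{r(t_{j+1})}\le\frac e{4h_j}.$$

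Consequently,

$$\|E_j(z',y)\|=\|E_{j+1}(z',y+h_jz)-h_j(z'-z)\|\le e/2.$$

Performing this step twice defines $\mathsf S_j$. The required algorithm is $\mathsf S_0(z,0)$, whose cost is $2^n\le2e^{5\mathcal I}$.

**Part (c), lower bound.** The map $\lambda\mapsto(\operatorname{Re}\lambda,|\lambda|^2)$ identifies the closed upper half of $\Omega$ with a convex set. Since $\Omega$ contains a real point, it is connected. It is not a single point, because that would give $\mathcal I=\ln5$.

Let $\mathcal D$ be the component of the complement of $\Omega$ in the Riemann sphere that contains infinity. It is simply connected, symmetric, and contains $(-\infty,0]$. Choose a conformal map $\Phi$ from $\mathcal D$ onto the unit disk that vanishes at infinity and commutes with conjugation.

Put $r_0=|\Phi(0)|$. The maximum principle for $P\Phi^T$ gives $\varepsilon_T(\Omega)\ge r_0^T$. Since $\Phi$ maps the negative half-axis injectively into a radius,

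$$\ln\frac{1+r_0}{1-r_0}=\int_0^\infty\psi(-t)\,dt,\qquad\psi=\frac{2|\Phi'|}{1-|\Phi|^2}.$$

By Koebe's one-quarter theorem, the hyperbolic density of a proper simply connected plane domain at a point $w$ is at least $1/(2|w-w_1|)$, for every $w_1$ outside the domain. Take distinct $\lambda_1,\lambda_2\in\Omega$ and apply this after the change of variable $w=1/(\lambda-\lambda_2)$. We obtain

$$\psi(\lambda)\ge\frac{|\lambda_1-\lambda_2|}{2|\lambda-\lambda_1||\lambda-\lambda_2|}\ge\frac1{2|\lambda-\lambda_1|}-\frac1{2|\lambda-\lambda_2|}.$$

This bound is trivial when $\lambda_1=\lambda_2$.

For $\lambda=-t$, choose $\lambda_1$ nearest to $\lambda$ and $\lambda_2$ farthest from it. The region contains a point of modulus $L$ and a positive number, so $|\lambda-\lambda_2|\ge\max\{L-t,t\}\ge L/2$. Hence

$$\psi(-t)\ge\frac1{2r(t)}-\frac1L.$$

Integrating over $[0,4L]$ gives $(1+r_0)/(1-r_0)\ge e^{\mathcal I/2-4}=\Lambda$. Thus $r_0\ge(\Lambda-1)/(\Lambda+1)$, and Lemma C.1 completes the proof. ∎

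## E Proof of Corollary 2.10

Write $x=\operatorname{proj}_Z(z)$ and $v=z-x$. The normal map $N(z)=F(x)+Lv$ is $2L$-Lipschitz and is again an average of local operators. If $N(z)=0$, then $x$ solves (1).

For $t\ge0$, put

$$e=\Delta N+t\Delta z=\Delta F+t\Delta x+(L+t)\Delta v,$$

where $\Delta F$ is evaluated at the projected points. Normal cones are monotone, so $\langle(\Delta v)_j,(\Delta x)_j\rangle\ge0$ for every block $j$. For the block supplied by the P-property,

$$\|e\|\,\|(\Delta x)_j\|\ge\mu\|\Delta x\|^2+t\|(\Delta x)_j\|^2.$$

It follows that $\|e\|\ge\max\{\mu,2\sqrt{\mu t}\}\|\Delta x\|$. The definition of $e$ also gives $\|\Delta v\|\le\|\Delta x\|+\|e\|/(L+t)$. Therefore

$$\|\Delta z\|\le\Big(\frac2{\max\{\mu,2\sqrt{\mu t}\}}+\frac1{L+t}\Big)\|\Delta N+t\Delta z\|.$$

These inequalities, together with the Lipschitz bound, define a two-point class containing $N$ whose region avoids $(-\infty,0]$. By Theorem 2.9(b), $N$ satisfies (2). For this class,

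$$\mathcal I\le\int_0^{8L}\Big(\frac1{\sqrt{\mu t}}+\frac1{L+t}\Big)dt=\mathcal O\big(\sqrt{L/\mu}\big).$$

At $t=0$ we have $\|\Delta N\|\ge\mu\|\Delta z\|/3$. Hence $\lceil\log_4(6L/(\mu\varepsilon))\rceil$ applications of Theorem 2.9(c) reduce the distance to the zero of $N$ by a factor $\varepsilon$. Projection onto $Z$ is nonexpansive, so the projected output is at least as close to the equilibrium. ∎
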